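# Three States Are Easy And Four Are Hard For Generalized Inference On Trees

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A tree is the standard example of a graphical model in which inference is easy. Belief propagation (BP) finds all posterior marginals in two passes [Pearl, 1988], and tree contraction does the same work in polylogarithmic parallel time [Miller and Reif, 1985, Pennock, 1998]. Both facts hold for any number of states, and whether or not the potentials contain zeros.

In generalized inference [Teh and Welling, 2001], an observation fixes the marginal distribution of a node instead of its value, and one seeks the distribution closest to the prior which has these marginals. Teh and Welling solve this on trees with IPF-BP, a combination of iterative proportional fitting and BP in which messages bounce off the observed nodes. They remark that the bounces make all messages depend on each other, so that the algorithm has to be run serially. The problem has since reappeared in multi-marginal optimal transport and in inference from aggregate data [Haasler et al., 2021, Singh et al., 2020]. There, iteration bounds have been proved for positive potentials [Fan et al., 2022] and parallel variants have been proposed [Fan et al., 2024]. It does not seem to have been asked whether the serial behaviour belongs to the algorithm or to the problem. Can soft observations make a tree carry out an arbitrary computation?

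Away from trees a good deal is known. Linear programming is P-complete [Dobkin et al., 1979], even with two variables per inequality and a general objective [Lueker et al., 1990]. The local polytopes of loopy graphs can encode any linear program [Průša and Werner, 2015]. On the positive side, [Straszak and Vishnoi, 2019] showed that if the marginal polytope has facets with small integer coefficients, then changing the marginals by $\delta$ changes the maximum entropy distribution by at most $\sqrt\delta$ times a polynomial. They asked whether the square root can be removed. Large coefficients and exponentially bad conditioning do occur, both for general 0-1 polytopes [Alon and Vu, 1997] and for three-way tables of growing size [Franks and Reichenbach, 2021].

In this paper we show that on trees the answer is decided by the number of states. With at most three states per node, the generalized posterior is stable, IPF-BP finds it in polynomially many bounces, and it can be approximated in polylogarithmic parallel time. With four states IPF-BP can need exponentially many bounces under every schedule, and approximating one hidden marginal to within $1/3$ is P-hard. Both hold even if all potentials are 0 or 1 and every observation says only that a binary leaf is a fair coin. We also separate two states from three. The sensitivity to the observations is $\delta$ for two states and can be of order $\sqrt\delta$ for three, which answers the weighted form of the question of Straszak and Vishnoi in the negative.

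## 2 Generalized Inference with Three States

Let $T$ be a tree with $n\ge2$ nodes, where node $i$ has $n_i$ neighbors and carries a discrete variable $X_i$. Absorbing node potentials into edges, the prior is

$$P(x)=\frac1Z\prod_{(ij)}\Psi_{ij}(x_i,x_j). \tag{1}$$

The potentials may contain zeros. We scale them so that their nonzero values lie in $[e^{-L},1]$, with $L\ge1$.

Observations are distributions $\hat b_v$ on the nodes $v$ of a set $V$. A distribution $Q$ is *feasible* if it has these marginals and vanishes wherever $P$ does. The observations are *consistent* if a feasible $Q$ exists. The *generalized posterior* $Q^*$ is then the unique feasible minimizer of $KL(Q\|P)$.

By *beliefs* $b$ we mean distributions $b_i$ and $b_{ij}$ such that $b_{ij}$ has marginals $b_i,b_j$ and vanishes wherever $\Psi_{ij}$ does. On a tree these are the marginals of a unique Markov distribution $Q_b$, and

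$$F(b):=KL(Q_b\|P)=\sum_{(ij)}\sum_{x_i,x_j}b_{ij}\log\frac{b_{ij}}{\Psi_{ij}}-\sum_i(n_i-1)\sum_{x_i}b_i\log b_i+\log Z. \tag{2}$$

Among distributions with marginals $b$, the closest to $P$ is $Q_b$. Hence $Q^*=Q_{b^*}$, where $b^*$ are the marginals of $Q^*$.

We write $TV$ for total variation distance and put $\|b-b'\|=\max_{(ij)}TV(b_{ij},b'_{ij})$. The *distance* between two sets of observations is $\sum_{v\in V}TV(\hat b_v,\hat b'_v)$.

IPF-BP cuts the tree at its observed nodes, so when discussing it we take these nodes to be leaves. Starting from $Q=P$, a *bounce* at $v$ performs the update

$$Q(x)\leftarrow Q(x)\,\frac{\hat b_v(x_v)}{Q(x_v)}, \tag{3}$$

where $0/0=0$. The internal messages serve to compute $Q(x_v)$.

### 2.1 Moving beliefs

We first show that a small change in the observations can always be absorbed by a small change in the beliefs. The argument is modelled on the conformal decomposition of network flows [Rockafellar, 1969].

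Let $W$ be the space of real vectors $d=(d_i,d_{ij})$ in which each $d_i$ sums to zero, and each $d_{ij}$ has row and column sums $d_i,d_j$ and vanishes wherever $\Psi_{ij}$ does. A vector $c$ *conforms* to $d$ if each nonzero coordinate of $c$ has the same sign as that coordinate of $d$. A *transfer* is a vector $e_x-e_{x'}$, where $x\ne x'$ are states of one node. A *move* is a vector $c\in W$ in which each $c_i$ is zero or a transfer, and each $c_{ij}$ has at most four nonzero entries, all equal to $\pm1$.

**Lemma 1** *Suppose every node has at most three states. If $d\in W$ and $d_v\neq0$ at some node $v$, then there is a move $c$ conforming to $d$ with $c_v\neq0$.*

**Proof.** Root the tree at $v$, let $c_v$ be any transfer conforming to $d_v$, and work outward. Let $j$ be a child of $i$. If $c_i=0$, put $c_{ij}=0$ and $c_j=0$.

Otherwise $c_i=e_x-e_{x'}$ with $d_i(x)>0>d_i(x')$. A set $R$ of states which contains $x$ but not $x'$ is either $\{x\}$ or the complement of $\{x'\}$, because there are at most three states. In both cases

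$$d_i(R)>0. \tag{4}$$

Form a directed bipartite graph on the states $s$ of $i$ and $t$ of $j$, with a forward arc $s\to t$ if $d_{ij}(s,t)>0$ and a backward arc $t\to s$ if $d_{ij}(s,t)<0$. A simple directed path defines a matrix conforming to $d_{ij}$, with $+1$ on its forward arcs and $-1$ on its backward arcs.

If there is a simple path from $x$ to $x'$, it has at most four arcs. Its matrix has row sums $c_i$ and column sums zero. Take it as $c_{ij}$, and put $c_j=0$.

If there is none, let $R$ and $S$ be the sets of states of $i$ and of $j$ reachable from $x$. No arc leaves $R\cup S$, so

$$d_i(R)-d_j(S)=\sum_{s\in R,\,t\notin S}d_{ij}(s,t)-\sum_{s\notin R,\,t\in S}d_{ij}(s,t)\le0 .$$

By (4) we have $d_j(S)>0$, so there is a path from $x$ to a state $y$ with $d_j(y)>0$. The same argument applied to $-d$ gives a path to $x'$ from a state $y'$ with $d_j(y')<0$. The two paths share no vertex, since $x$ does not reach $x'$, so together they have at most four arcs. Take the sum of their matrices as $c_{ij}$, and put $c_j=e_y-e_{y'}$. □

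**Lemma 2** *Suppose every node has at most three states. Let $b,b'$ be beliefs whose marginals on $V$ are at distance $\delta$. Then there are beliefs $b''$ which agree with $b'$ on $V$ and satisfy $\|b''-b\|\le2\delta$.*

**Proof.** Start with $d=b'-b$. While $d_v\ne0$ for some $v\in V$, take $c$ from Lemma 1 and replace $d$ by $d-\theta c$, where $\theta>0$ is as large as possible subject to $d-\theta c$ conforming to $d$. Each step zeroes a coordinate, so the process ends. Each step also lowers $\frac12\sum_{v\in V}\|d_v\|_1$ by at least $\theta$, so $\sum\theta\le\delta$.

Put $b''=b+\sum\theta c$. This lies coordinatewise between $b$ and $b'$, so it is nonnegative. It agrees with $b'$ on $V$, and the bound follows from $\|c_{ij}\|_1\le4$. □

### 2.2 Stability, bounces and parallel time

For $0<\eta\le1$ define the increasing function

$$\omega(\eta)=n\eta\,\big(L+\log(1/\eta)\big).$$

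Two distributions on $N$ points at total variation distance $t$ have entropies differing by at most $t\log(N-1)+h(t)$, where $h$ is the binary entropy [Audenaert, 2007]. For $N\le9$ and $t\le\eta$ this is at most $\eta(4+\log(1/\eta))$. There are fewer than $2n$ entropies in (2), counted with multiplicity, and $-\log\Psi_{ij}$ lies in $[0,L]$ on the support of $b_{ij}$. With at most three states we therefore have

$$\|b-b'\|\le\eta\quad\Longrightarrow\quad|F(b)-F(b')|\le9\,\omega(\eta). \tag{5}$$

**Theorem 1** *Suppose every node has at most three states. If two consistent sets of observations are at distance at most $\delta\le1/2$, then the beliefs $b,b^*$ of their generalized posteriors satisfy*

$$\|b-b^*\|\le7\sqrt{n\delta\,(L+\log(1/\delta))}.$$

**Proof.** First let $b$ be any beliefs whose marginals on $V$ are within distance $\delta$ of those of $b^*$. Lemma 2 gives beliefs $b''$ which agree with $b^*$ on $V$ and have $\|b''-b\|\le2\delta$. By (5), $F(b'')\le F(b)+18\omega(\delta)$.

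The Pythagorean inequality of [Csiszár, 1975] states that $KL(Q\|Q^*)\le KL(Q\|P)-KL(Q^*\|P)$ for every feasible $Q$. Applying it to $Q_{b''}$ and using Pinsker's inequality $KL\ge2\,TV^2$ gives

$$\|b-b^*\|\le2\delta+\sqrt{\tfrac12\big(F(b)-F(b^*)+18\omega(\delta)\big)}. \tag{6}$$

Now suppose $b$ minimizes $F$ given its own marginals on $V$. Lemma 2, applied in the other direction, gives a competitor within $2\delta$ of $b^*$. Hence $F(b)\le F(b^*)+18\omega(\delta)$, and the right side of (6) is at most $2\delta+\sqrt{18\omega(\delta)}\le7\sqrt{\omega(\delta)}$. □

This justifies the usual stopping rule. A *sweep* bounces once at each observed node, in any order. Its *size* is the sum of the corrections $TV(\hat b_v,Q_v)$ made by its bounces, where $Q_v$ is the current marginal at $v$.

**Theorem 2** *Suppose every node has at most three states and the observations are consistent. Let $0<\tau\le1/(2n)$. Among the first $2n^2L/\tau^2$ sweeps of IPF-BP there is one of size at most $\tau$. After any such sweep, the marginals $b$ of the current iterate satisfy $\|b-b^*\|\le7\sqrt{\omega(n\tau)}$. In particular, accuracy $\varepsilon$ is reached in a number of bounces polynomial in $n$, $L$ and $1/\varepsilon$.*

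**Proof.** Initially $KL(Q^*\|P)\le n(L+\log3)\le3nL$. A bounce at $v$ lowers $KL(Q^*\|Q)$ by exactly $KL(\hat b_v\|Q_v)$. By the inequalities of Pinsker and Cauchy–Schwarz, a sweep of size greater than $\tau$ lowers it by more than $2\tau^2/n$. This gives the first claim.

A bounce makes its own marginal correct, and moves $Q$ by exactly $TV(\hat b_v,Q_v)$ in total variation. So after a sweep of size at most $\tau$, every observed marginal is within $\tau$ of its target.

The iterate has the form $Q=P\prod_v f_v(x_v)$. Any $R$ supported within $P$ which has the same marginals as $Q$ on $V$ therefore satisfies $KL(R\|P)=KL(R\|Q)+KL(Q\|P)$. Thus $Q$ is the generalized posterior for its own marginals, and Theorem 1 applies with $\delta=n\tau$. □

The estimate (6) also lets us dispense with bounces altogether.

**Theorem 3** *Suppose every node has at most three states. Given rational potentials and consistent rational observations, all the tables $b^*_{ij}$ can be computed to accuracy $\varepsilon$ in time polylogarithmic in the input length and $1/\varepsilon$, using a number of processors polynomial in these quantities.*

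**Proof.** Take an integer $N\ge18n^2$ and put $\eta=9n/N$. Call beliefs *admissible* if all their entries are multiples of $1/N$ and $TV(b_v,\hat b_v)\le\eta$ for every $v\in V$.

By Carathéodory's theorem, $b^*$ is the vector of marginals of a distribution on at most $9n$ configurations in the support of $P$. Rounding its weights to multiples of $1/N$ with sum one gives admissible beliefs within $\eta$ of $b^*$.

Drop the constant $\log Z$ from (2), and evaluate each of the remaining $2n-1$ edge and node terms to within $\eta$. By (5), every admissible minimizer $b$ of this approximate objective has

$$F(b)\le F(b^*)+9\omega(\eta)+4n\eta.$$

By (6) with $\delta=n\eta$, every such minimizer has $\|b-b^*\|=O(\sqrt{\omega(n\eta)})$. This is at most $\varepsilon$ for some $N$ polynomial in $n$, $L$ and $1/\varepsilon$.

Finding these minimizers is an ordinary min-sum problem on $T$. The labels of node $i$ are the $O(N^2)$ allowed values of $b_i$, and each edge cost is a minimum over $O(N^8)$ tables. Tree contraction [Miller and Reif, 1985] solves it in $O(\log n)$ rounds of min-plus matrix products. We do this in parallel for each edge and each table forced on that edge, and output a table of least total cost for each edge. Every output belongs to some minimizer, so it is within $\varepsilon$ of $b^*_{ij}$. □

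### 2.3 The square root

The square root in Theorem 1 is not needed for binary nodes, but it is needed as soon as a third state is allowed.

**Theorem 4** *(a) If all nodes are binary and two consistent sets of observations are at distance $\delta$, then the node marginals of their generalized posteriors differ by at most $\delta$.*

*(b) For $m\ge1$ and $\delta=4^{-m-2}$, there is a tree with at most three states per node, $n=O(m^5)$ and $L=O(m)$, on which changing one observation by $\delta$ changes a hidden marginal by at least $\sqrt\delta/8$.*

**Proof.** (a) Assume first that the potentials and observations are strictly positive. Then we may change one observation at a time, say at $v$. The two posteriors satisfy $Q'\propto Q\prod_{w\in V}e^{\lambda_w(x_w)}$ for some finite $\lambda$.

Root the tree at $v$. Let $j$ be a child of $i$, and let $S$ be the subtree rooted at $j$. Put $g=\sum_{w\in V\cap S}\lambda_w(x_w)$ and $\alpha(x_j)=\log E_Q[e^g\mid x_j]$. Then

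$$Q'(x_S|x_j)=Q(x_S|x_j)\,e^{g-\alpha},\qquad Q'(x_j|x_i)\propto Q(x_j|x_i)\,e^{\alpha(x_j)}.$$

The first identity and the nonnegativity of $KL$ give $E_{Q'}[g-\alpha]\ge0\ge E_Q[g-\alpha]$. The observations in $S$ are unchanged, so $E_{Q'}g=E_Qg$ and hence $E_{Q'}\alpha\le E_Q\alpha$.

If $b'_j\ne b_j$, label the states so that $b'_j(1)>b_j(1)$. Then $\alpha(1)\le\alpha(0)$, and the second identity gives $Q'(X_j=1|x_i)\le Q(X_j=1|x_i)$. Therefore

$$TV(b_j,b'_j)\le\sum_{x_i}\big(b'_i(x_i)-b_i(x_i)\big)\,Q(X_j=1|x_i)\le TV(b_i,b'_i).$$

Induction from the root proves the claim in the positive case.

Observations containing zeros follow by the continuity in Theorem 1. For potentials containing zeros, replace each zero by $\eta\to0$. Up to a constant, the objective is then a fixed continuous function of $Q$ plus $\log(1/\eta)$ times the expected number of violated zeros. Every limit point of its minimizers is therefore feasible and optimal for the original problem.

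(b) Take a chain $Z_0,X_1,Y_1,Z_1,\dots,X_m,Y_m,Z_m$, with $Z_s\in\{0,1\}$, $X_s\in\{\mathsf a,\mathsf b,\mathsf c\}$ and $Y_s\in\{0,1,*\}$. For $0<r_0<\dots<r_m\le1/4$, let $R_r$ be the Markov distribution in which $Z_{s-1}=1$ exactly when $X_s=\mathsf a$, $Z_s=1$ exactly when $Y_s=*$, and the pair $(X_s,Y_s)$ has the following table.

| $(\mathsf a,*)$ | $(\mathsf b,0)$ | $(\mathsf c,*)$ | $(\mathsf c,1)$ |
|---|---|---|---|
| $r_{s-1}$ | $\frac12-r_{s-1}$ | $r_s-r_{s-1}$ | $\frac12-r_s+r_{s-1}$ |

Attach to $X_s$ one binary leaf which indicates whether $X_s=\mathsf c$. Attach to $Y_s$ a total of $k=128m^4$ binary leaves, which copy $Y_s$ if it is 0 or 1 and are independent fair bits if it is $*$. These leaves and $Z_0$ are the observed nodes.

The prior is $P=R_p$ with $p_s=4^s\delta$. The first set of observations consists of the marginals of $P$, so its generalized posterior is $P$. The second differs only in raising the probability of $Z_0=1$ from $\delta$ to $2\delta$.

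Under $R_r$, a leaf of $Y_s$ is 0 with probability $\frac12-r_{s-1}+\frac12r_s$. Hence $R_r$ with $r_s=p_s+2^s\delta$ is feasible for the second set. Each entry of its $s$-th table differs from the prior entry by $2^{s-1}\delta$, and each prior entry is at least $4^{s-1}\delta$. The $\chi^2$ divergence between these two tables is thus at most $4\delta$. By the chain rule and $KL\le\chi^2$, the second generalized posterior $Q$ satisfies

$$KL(Q\|P)\le KL(R_r\|P)\le4m\delta. \tag{7}$$

Put $q_s=Q(Z_s=1)$, $d_s=q_s-p_s$ and $u_s=d_s-2d_{s-1}$. The leaf of $X_s$ forces $Q(Y_s=0)=\frac12-q_{s-1}$. For each leaf of $Y_s$, the observation then forces

$$Q(\text{leaf}=0,\ Y_s=*)=\tfrac12p_s+d_{s-1}=\tfrac12(q_s-u_s).$$

The $k$ leaves are conditionally independent under $P$, so $KL(Q\|P)$ is at least the sum of their conditional divergences given $Y_s$. Pinsker's inequality gives

$$k\,u_s^2\le2q_s\,KL(Q\|P). \tag{8}$$

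The squared Hellinger distance is at most $KL$, so $(\sqrt{q_s}-\sqrt{p_s})^2\le4m\delta$. Hence $q_s\le4m\,4^s\delta$ for $s\ge1$. Together with (7) and (8) this gives $|u_s|\le2^s\delta/(2m)$. Finally,

$$2^{-m}d_m=\delta+\sum_{s=1}^m2^{-s}u_s\ge\delta/2,$$

so that $d_m\ge2^{m-1}\delta=\sqrt\delta/8$. □

To compare part (b) with [Straszak and Vishnoi, 2019], we check that the polytope of consistent observations on a three-state tree is cut out by inequalities with coefficients $0,\pm1$. Every nonzero $d\in W$ has a nonzero conforming vector in $W$ with entries $0,\pm1$. This is Lemma 1 if some $d_i\ne0$, and otherwise we take an alternating cycle in some $d_{ij}$. So the vectors of minimal support in $W$ are multiples of $0,\pm1$ vectors, and this property passes to $W^\perp$ [Tutte, 1956].

Fix any beliefs $b$. By Farkas' lemma, $\hat b$ is consistent if and only if $\sum_{v\in V}y_v\cdot\hat b_v\le y\cdot b$ for all $y\in W^\perp$ which are nonnegative off the observed coordinates. Each such $y$ is a sum of conforming vectors of minimal support in $W^\perp$ [Rockafellar, 1969], so those vectors suffice.

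The example is therefore a weighted maximum entropy problem on the observed nodes, with facet coefficients $0,\pm1$ and with dimension and bit complexity polylogarithmic in $1/\delta$. Since $Q$ and $P$ have the same conditionals given the observed nodes, their joint distributions on those nodes are at least $\sqrt\delta/8$ apart. No exponent larger than $1/2$ is possible in that setting.

## 3 Generalized Inference with Four States

With four states a vector can have two positive and two negative entries, and (4) fails. We now show that the conclusions of section 2.2 fail with it.

Call a model a *coin tree* if every node has two or four states, every potential takes only the values 0 and 1, and every observed node is a binary leaf with observation $(\frac12,\frac12)$.

We build coin trees from one kind of edge. Given partitions of the states of two nodes into equally many numbered blocks, a *link* is the potential which equals 1 when the two states lie in blocks with the same number, and 0 otherwise. Two node marginals extend to a table on a link if and only if corresponding blocks have equal mass. Because the graph is a tree, node marginals which match the observations and extend on every edge come from a feasible distribution.

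### 3.1 Doubling with fair coins

A *doubler* is a node with states $00,01,10,11$, whose two bits are each linked to a fair coin. The marginals it can have are exactly

$$b(10)=b(01)=t,\qquad b(00)=b(11)=\tfrac12-t,\qquad 0\le t\le\tfrac12. \tag{9}$$

The events $\{10\}$, $\{10,01\}$ and $\{10,01,11\}$ have masses $t$, $2t$ and $\frac12+t$.

Place a doubler between two binary nodes, which equal 1 with probabilities $p$ and $p'$. Link state 1 of the second node to $\{10,01\}$. Linking state 1 of the first node to $\{10\}$ then imposes exactly the relation $p'=2p$. Linking it to $\{10,01,11\}$ instead imposes exactly $p'=2p-1$.

**Theorem 5** *For $m\ge2$ there is a coin tree with $4m+1$ nodes, consistent observations and a hidden bit $Z_m$, with the following properties.*

*(a) $Q^*(Z_m=1)=0$, but changing the observations by a distance less than $m2^{-m}$ raises this probability to at least $3/7$.*

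*(b) After any sequence of at most $4^{m-2}$ bounces from the prior, $Q(Z_m=1)\ge1/4$.*

**Proof.** Take binary nodes $Z_0,\dots,Z_m$, with a doubler $D_s$ imposing $p_s=2p_{s-1}$ between $Z_{s-1}$ and $Z_s$. Forbid $Z_0=1$ by a zero potential. Taking $t=0$ in every doubler shows that the observations are consistent, and every feasible distribution has $p_m=0$.

The prior is uniform on the allowed words $D_1\cdots D_m$. Such a word is a string over $\{00,11\}$, possibly followed by one $01$ and then only $10$'s. There are $K=2^{m+1}-1$ of them, and

$$P(Z_m=1)=\frac{2^m-1}{K}\ge\frac37,\qquad P(D_s=01)=\frac{2^{s-1}}K,\qquad P(D_s=10)=\frac{2^{s-1}-1}K.$$

Also $P(D_s=00)=P(D_s=11)$. So each of the $2m$ coins has prior probability $\frac12\pm\frac1{2K}$. As $P$ is the generalized posterior for its own marginals, (a) follows.

By (3), a bounce at $v$ changes $KL(P\|Q)$ by

$$KL(P_v\|\hat b_v)-KL(P_v\|Q_v)\le\chi^2(P_v\|\hat b_v)=K^{-2}. \tag{10}$$

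After at most $4^{m-2}$ bounces, Pinsker's inequality gives $TV(P,Q)\le2^{m-2}/K\le1/7$. This proves (b). □

The same bound holds for the parallel small-step update in [Teh and Welling, 2001], which multiplies $Q$ by the geometric mean of several factors $\hat b_v/Q_v$ and renormalizes. Its normalizing constant is at most 1, so it raises $KL(P\|Q)$ by no more than an average of the quantities (10).

### 3.2 Arithmetic on beliefs

By choosing between the two kinds of doubler, a chain of $M$ doublers can impose

$$p_M=2^Mp_0-a \tag{11}$$

for any integer $0\le a<2^M$, with every $p_M\in[0,1]$ allowed. If we forbid state 1 at the last node, the chain fixes $p_0=a/2^M$. Fair coins can thus set the mass of any event to any such dyadic value.

A *cell* is a four-state node whose marginal we write as

$$\big(\tfrac14,\tfrac14,\tfrac14,\tfrac14\big)+2^{-M}\,(x,\ y,\ z,\ -x-y-z).$$

We say that it holds the real variables $x,y,z$. All values of magnitude at most $2^M/12$ give valid marginals. Three constraints are available.

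- Two cells can share any two variables. We link them using two singleton blocks and one block for the remaining states.
- We can test that a sum of one, two or three variables of a cell equals an integer $c$ with $|c|<2^{M-2}$, since this fixes the mass of an event to a dyadic value.
- We can test that a sum of two variables is nonnegative. This says that an event has mass at least $\frac12$, so we link it to the event $\{10,01,11\}$ of a doubler.

A *program* on two registers $x,y$ is a chain of cells. Each cell holds the current registers and a new value $z$. The value $z$ replaces one of the registers, and the resulting pair is shared with the next cell.

The test $x+z=0$ gives the step $x\leftarrow-x$. The test $x+y+z=0$ gives $y\leftarrow-x-y$. Combining these, we can add either register to the other, or subtract it.

We may also hang on a cell a side chain which starts from the pair $(x,z)$, performs a few of these steps, and ends in a test. This imposes any of the relations

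$$z=2x,\qquad 2z=x,\qquad z=x+c,\qquad z\ge x,\qquad z\ge-x,$$

and leaves $y$ untouched. Finally, for a positive integer $w$, the step $y\leftarrow y+wx$ takes $O(1+\log w)$ cells. We double $x$ repeatedly, add it to $y$ at the nonzero binary digits of $w$, and then halve it back.

The graph so built is a coin tree. Every feasible distribution gives a run of the program which passes all tests. Conversely, every such run with values of magnitude at most $2^M/12$ gives a feasible distribution.

### 3.3 Evaluating a circuit

All these constraints are linear, and there are only two registers. This is nevertheless enough to evaluate any Boolean circuit.

**Theorem 6** *From a Boolean circuit and its inputs one can construct, in logarithmic space, a coin tree with consistent observations and a hidden bit which, under the generalized posterior, equals the output of the circuit with probability one. Hence approximating a marginal of the generalized posterior on four-state trees to within $1/3$ is P-hard. Deciding consistency on four-state trees is P-complete.*

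**Proof.** We first turn the circuit into a superincreasing sum, an idea due to [Karloff and Ruzzo, 1989]. We then decode the sum by repeated folding, and finally make the folds linear.

We may assume that the circuit consists of NAND gates $1,\dots,m$ in topological order, a case in which evaluation is P-complete [Greenlaw et al., 1995]. The inputs $a_l,b_l$ of gate $l$ are constants or values of earlier gates. By appending a gate, we arrange that both inputs of gate $m$ equal the output bit $o$. The equation

$$2g_l+h_l+a_l+b_l=3 \tag{12}$$

has a unique solution in bits $g_l,h_l$, and $g_l$ is the value of gate $l$.

Multiply (12) by $8^{m-l}$ and sum over $l$. List the $N=2m$ bits in the order $g_1,h_1,\dots,g_m,h_m$, let $w_k$ be the coefficient of the $k$-th bit, and write that bit as $(1+\sigma_k)/2$ with $\sigma_k=\pm1$. We obtain

$$\sum_{k=1}^N\sigma_kw_k=x_0, \tag{13}$$

where the integers $w_k$ and $x_0$ can be read off from the circuit without evaluating it.

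The coefficient of $h_l$ is $8^{m-l}$, and that of $g_l$ is at least $2\cdot8^{m-l}$. The coefficients belonging to later gates total at most $5\sum_{l'>l}8^{m-l'}<8^{m-l}$. Hence $w_k>\sum_{j>k}w_j$ for every $k$.

Now define the folds

$$x_k=|x_{k-1}|-w_k,\qquad k=1,\dots,N. \tag{14}$$

The sum $\sum_{j\ge k}\sigma_jw_j$ has sign $\sigma_k$, so induction from (13) gives $x_k=\sigma_k\sum_{j>k}\sigma_jw_j$. In particular $x_N=0$ and $x_{N-1}=\sigma_{N-1}\sigma_N$. By (12), the pair $(g_m,h_m)$ is $(1,1)$ if $o=0$ and $(0,1)$ if $o=1$. Therefore

$$x_{N-1}=1-2o. \tag{15}$$

To remove the absolute values, relax (14) to

$$z_k\ge x_{k-1},\qquad z_k\ge-x_{k-1},\qquad x_k=z_k-w_k. \tag{16}$$

Relaxed reflections of this kind are used in [Ben-Tal and Nemirovski, 2001, Kaibel and Pashkovich, 2011], and a relation between folding and squaring is used in [Yarotsky, 2017]. Here $z_k^2-x_k^2=2w_kz_k-w_k^2$ is linear in $z_k$, so the squares telescope:

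$$\sum_k\big(z_k^2-x_{k-1}^2\big)=x_N^2-x_0^2+\sum_k\big(2w_kz_k-w_k^2\big). \tag{17}$$

Add the two linear tests

$$x_N=0,\qquad \sum_k2w_kz_k=x_0^2+\sum_kw_k^2. \tag{18}$$

They make the right side of (17) zero, while by (16) every term on the left is nonnegative. So $z_k=|x_{k-1}|$ for all $k$. Conversely, the sequence (14) passes both tests, by (17) and $x_N=0$. It is thus the unique solution of (16) and (18).

This system is a program in the sense of section 3.2. Start with the tests $x=x_0$ and $y=0$. For each $k$, replace $x$ by a value $z$ with $z\ge x$ and $z\ge-x$, then set $y\leftarrow y+2w_kx$ and $x\leftarrow x-w_k$. End with the tests (18). All constants, and all values in the unique run, have magnitude $2^{O(m)}$, so some $M=O(m)$ is large enough. The observations are then consistent.

To read the output, use a side chain to compute $(1-x_{N-1})/2$, which is $o$ by (15). The state holding this variable has mass $\frac14+2^{-M}o$. Link it to a chain (11) with $a=2^{M-2}$. The last node of that chain has $p_M=o$ under every feasible distribution, and in particular under $Q^*$.

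The tree has $O(m^3)$ nodes. Its construction needs only sums and pairwise products of integers, which can be computed in logarithmic space.

Finally, add the hard observation that the output node equals 1. The observations are then consistent if and only if $o=1$. Consistency is a linear program in the beliefs, so it also belongs to P. □

## 4 Discussion

We have asked whether generalized inference on a tree is serial by nature, and found three regimes.

- With two states, no marginal moves by more than the total change in the observations.
- With three states, a marginal can move by the square root of that change, and by no more up to polynomial factors. IPF-BP needs polynomially many bounces, and a fast parallel algorithm exists.
- With four states, an exponentially small change can move a marginal by a constant, and IPF-BP can need exponentially many bounces. No polylogarithmic-time algorithm with polynomially many processors exists unless NC = P.

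Hard constraints are essential to the last regime. If all potentials are positive, the conclusion of Lemma 2 holds for any number of states. One keeps the hidden node marginals fixed and adjusts each table by maximal couplings at its observed ends. Theorems 1 to 3 then hold for any fixed number of states, with different constants and exponents. Hard constraints with hard evidence are also easy, so the difficulty comes from combining hard constraints with soft evidence.

The proof of Theorem 6 also applies to linear programming directly. Eliminate $z_k$ from (16), and let $y_k$ be the partial sums in (18). Each constraint then lies within one of the sets $\{x_{k-1},y_{k-1},x_k\}$ or $\{y_{k-1},x_k,y_k\}$. Linear feasibility is therefore P-complete even when the graph joining variables that share a constraint has pathwidth two.

We have not tried to optimize the polynomial in Theorem 2. Theorem 3 gives inverse polynomial accuracy with polynomially many processors, and we do not know whether exponentially small error can be reached in NC on three-state trees.
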